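\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Re-transmission with Two Success Probabilities:\\ The Minimum Age to Within Three Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) receives an update packet with probability $p$ in each slot and serves one user over an erasure channel with instantaneous feedback. The first attempt on a packet succeeds with probability $q_1$, and every later attempt with probability $q_2>q_1$. Banerjee, Ulukus and Ephremides computed the age-optimal choice between an old and a new packet by value iteration. We give an explicit lower bound $B$ on the average age, which holds even if the BS may store all packets and send them in any order. We then show that an explicit bufferless rule has average age at most $B+3$, for all $p$, $q_1$ and $q_2$. Thus, neither exact optimization nor storage improves on this rule by more than three slots. When $q_2\to0$ with $p$ and $q_1/q_2$ fixed, the gap between the rule and the bufferless optimum vanishes, whereas preemption based only on the age of the packet loses an unbounded number of slots. The two bounds extend, with a gap of $7L-4$ slots, to non-decreasing success probabilities that are constant from attempt $L+1$ on.
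\end{abstract}

\section{Introduction}
We study a base station (BS) that keeps a user updated over an erasure channel. Packets arrive with probability $p$ per slot. Since the user accumulates its observations, a re-transmission succeeds with a probability $q_2$ that exceeds the success probability $q_1$ of a first attempt. When a packet arrives during the service of an older one, the BS must choose between freshness and reliability. Banerjee, Ulukus and Ephremides \cite{bue} introduced this problem for a BS that holds one packet. They showed that the optimal decision is monotone in the age $v_2$ of the old packet and, when $v_1\geq q_2v_2/(q_2-q_1)$, in the age $v_1$ at the user. They computed the policy by relative value iteration, and left success probabilities that vary with the number of attempts as future work.

Related work on preemption falls into two groups. The first group derives optimality equations or structural properties, and obtains the policy numerically. This has been done for known transmission times \cite{wfy}, for sources that generate packets at will \cite{bu}, and for general service times in continuous time \cite{liu}. The second group evaluates restricted families of policies. These include always or never preempting \cite{kas}, fixed cutoffs and other rules based on the age of the packet \cite{ayp,akar}, and rules with finitely many thresholds \cite{lua}. The benefit of using both ages has been studied numerically in \cite{liu,lua}. The closest additive guarantee that we know is that of \cite{bss}. For new-better-than-used service times, it places a non-preemptive policy with a buffer within a gap of the order of the mean service time from the optimum. In the present model the mean service time is at least $1/q_2$, so that gap is not uniformly bounded.

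In this paper, we ask how small the age can be, and how much of the optimum is out of reach for a simple rule. Let
\begin{align}\label{eq:B2}
B=\frac1p+\frac1{q_2}-1+\int_0^\infty \exp\left(-\frac{q_2^2}{q_2-q_1}\Big(\frac xp+\frac{x^2}{2}\Big)\right)dx .
\end{align}
We show that no causal policy has average age below $B$, even if the BS stores every packet and may resume any of them without losing its progress (Theorem~\ref{th:lower}). We also show that the bufferless rule
\begin{align}\label{eq:rule2}
\text{keep the old packet if and only if}\quad \frac{v_2^2}{2}+\frac{v_2}{p}<\Big(1-\frac{q_1}{q_2}\Big)v_1
\end{align}
has average age at most $B+3$ (Theorem~\ref{th:upper}). In particular, unlimited storage improves the optimum of \cite{bue} by at most three slots. The integral in (\ref{eq:B2}) is, up to three slots, the price of the weak first attempt. This price is unbounded over the parameters, and the bounds are most informative when $q_2$ is small. We prove both theorems for every non-decreasing sequence of success probabilities that is constant from attempt $L+1$ on. The gap is then $7L-4$.

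Two further results concern the bufferless model with two probabilities, as $q_2\to0$ with $p$ and $D=1-q_1/q_2$ fixed. Every policy whose preemption probability depends only on $v_2$ loses at least $(\sqrt2-\sqrt{\pi/2})\sqrt{D/q_2}-O(1)$ slots (Theorem~\ref{th:blind}). In contrast, the rule (\ref{eq:rule2}) loses $o(1)$, since its age and the optimal age are both
\begin{align}\label{eq:expansion}
\frac1{q_2}+\sqrt{\frac{\pi D}{2q_2}}-\frac12+\Big(\frac{11}{6}-\frac{\pi}{4}\Big)D+o(1)
\end{align}
(Theorem~\ref{th:sharp}). We do not determine the exactly optimal policy.

The proofs view a first attempt as an update that is bought at the price $Dv_1$. For a constant price and a reliable channel, that problem was solved by Hsu \cite{hsu}, and with a buffer in \cite{sun}. The left side of (\ref{eq:rule2}) is a continuous version of Hsu's index $v_2(v_2-1)/2+v_2/p$, and the same square-root balance underlies Young's checkpoint interval \cite{young}. The difficulty here is that the price is the age itself. It changes in every slot, and its distribution depends on the policy.

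\section{System Model and Problem Formulation}
Time is divided into slots $t=0,1,\ldots$. The arrival indicators $b(t)$ are i.i.d.\ with mean $p\in(0,1]$. A packet is identified with its arrival slot, and can be sent in that slot. The $j$th attempt on a packet succeeds with probability $q_j$, where, for some integer $L\geq1$,
\begin{align}
0\leq q_1\leq\cdots\leq q_L\leq q_{L+1}=q_{L+2}=\cdots=q\leq1,\qquad q_1<q.
\end{align}
The model of \cite{bue} is the case $L=1$, $q=q_2$. We realize the channel by i.i.d.\ uniform variables $U(t)$ on $[0,1]$, independent of the arrivals. A $j$th attempt in slot $t$ succeeds if $U(t)\leq q_j$. We call slot $t$ \emph{good} if $U(t)\leq q$.

Let $u(t)$ be the freshest packet delivered before slot $t$. The age at the user is $v(t)=t-u(t)$. The system starts empty with $u(0)=-1$. The BS learns the outcome of each slot at its end, and may use any causal, possibly randomized, policy. The average age of a policy is
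\begin{align}
J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[v(t)].
\end{align}

We consider two classes of policies. The class $\Pi$ consists of the switching policies of \cite{bue}. Here the BS holds at most one packet and sends it in every slot until it is delivered or preempted. An empty BS accepts an arrival. A busy BS either discards the arrival, or accepts it and drops the old packet. In the larger class $\Pi_\infty$, the BS stores all arrivals, and in each slot it sends any one of them or stays idle. The attempt count of every packet is retained, and there is no coding across packets. We write $J^*$ and $J^*_\infty$ for the infima of $J$ over $\Pi$ and $\Pi_\infty$, so that $J^*_\infty\leq J^*$.

Define
\begin{align}
a=\frac1p,\qquad \delta_j=1-\frac{q_j}{q},\qquad D=\sum_{j=1}^L\delta_j\in(0,L],\qquad \eta=\sqrt{\frac Dq},\qquad m(x)=\sqrt{a^2+2Dx}-a .
\end{align}
The function $m$ is increasing and concave on $[0,\infty)$, with $m(0)=0$ and
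\begin{align}\label{eq:m}
Dx=a\,m(x)+\tfrac12m(x)^2,\qquad m'(x)=\frac{D}{a+m(x)}.
\end{align}
Let $Z$ be exponential with mean $1$, and set
\begin{align}\label{eq:B}
\bar m=\E[m(Z/q)]=\int_0^\infty e^{-(ax+x^2/2)/\eta^2}dx,\qquad B=a+\frac1q-1+\bar m .
\end{align}
The \emph{square-root policy} is the policy in $\Pi$ under which a busy BS discards an arrival exactly when the age of the old packet is less than $m(v(t))$. We denote its average age by $J^{\rm sq}$. For $L=1$, these definitions reduce to (\ref{eq:B2}) and (\ref{eq:rule2}).

\section{Lower Bound and Near-Optimal Policy}
In this section, we derive two identities for the average age, and use them to bound $J^*_\infty$ from below and $J^{\rm sq}$ from above. We begin with the notation that the proofs share.

\textit{Averages:} Fix a policy with $J<\infty$. For a process $X(t)$ that is bounded by a constant multiple of $v(t)$, we write $\av{X}$ for the limit of $\frac1T\sum_{t<T}\E[X(t)]$. The limit is taken along one sequence of horizons $T$, chosen so that $\av{v}=J$ and all averages used below exist. The age grows by at most one per slot, so $v(T)^2/2\leq\sum_{t\leq T}v(t)$, and hence $\E[v(T)]=O(\sqrt T)$. Thus, boundary terms of size $O(v(T))$ do not affect averages. If $X(t)$ is determined before slot $t$, then it is independent of $b(t)$, and
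\begin{align}\label{eq:basta}
\av{X}=a\av{bX}.
\end{align}

\textit{Cost:} Suppose that in slot $t$ the BS makes the $j$th attempt on a packet fresher than $u(t)$. Then $w(t)$ denotes the age of that packet, and $\delta(t)=\delta_j$. In all other slots, we put $w(t)=v(t)$ and $\delta(t)=0$. In either case, given the past and the action, $v(t+1)$ equals $w(t)+1$ with probability $q(1-\delta(t))$, and $v(t)+1$ otherwise. The cost of slot $t$ is
\begin{align}
c(t)=(1-\delta(t))\,w(t)+\delta(t)\,v(t).
\end{align}

\textit{Geometric variable:} Let $G$ be geometric on $\{1,2,\ldots\}$ with mean $1/q$. A sum of $G$ independent unit exponentials has the law of $Z/q$. Thus, by Jensen's inequality,
\begin{align}\label{eq:GZ}
\E[m(G)]\geq\bar m .
\end{align}

The first lemma separates the contribution of the channel from that of the policy.

\begin{lemma}\label{lem:drift}
Let $g$ be non-negative, non-decreasing and concave on $[0,\infty)$, and let $\hat g(y)=\E[g(G+y)]$. Every policy in $\Pi_\infty$ with $J<\infty$ satisfies
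\begin{align}\label{eq:drift}
\av{g(v)}=\av{(1-\delta)\hat g(w)+\delta\hat g(v)}.
\end{align}
In particular, $J=1/q+\av{c}$ and $\av{m(v)}\leq\E[m(G+\av{c})]$.
\end{lemma}

\begin{Proof}
Conditioning on whether $G=1$ gives $\hat g(v-1)=qg(v)+(1-q)\hat g(v)$. Hence, the conditional mean of $\hat g(v(t+1)-1)-\hat g(v(t)-1)$ is
\begin{align}
q(1-\delta)\hat g(w)+(1-q+q\delta)\hat g(v)-\hat g(v-1)=q\big[(1-\delta)\hat g(w)+\delta\hat g(v)-g(v)\big].
\end{align}
These increments telescope, which proves (\ref{eq:drift}). For the last two claims, take $g(x)=x$, and then take $g=m$ and apply Jensen's inequality to the concave function $\hat g$.
\end{Proof}

The second identity concerns a set of marked arrivals. The marks are allowed to depend on the future.

\begin{lemma}\label{lem:identity}
Let $A(t)\in\{0,1\}$ satisfy $A(t)\leq b(t)$, and put $H=b-A$. Let $k(t)\in[0,v(t)]$ be determined before slot $t$, and suppose that $\av{Ak}=1$. Then, for any non-negative process $d(t)=O(v(t))$,
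\begin{align}\label{eq:identity}
\av{k}+D\av{Ad}=a+a\av{b\,m(d)}+\tfrac12\av{A\,m(d)^2}-a\av{H(m(d)-k)} .
\end{align}
\end{lemma}

\begin{Proof}
By (\ref{eq:basta}), $\av{k}=a\av{bk}=a+a\av{Hk}$. By (\ref{eq:m}), $DAd=a(b-H)m(d)+\frac12Am(d)^2$. Average the second equality and add it to the first.
\end{Proof}

The next inequality will be used to compare the last two terms of (\ref{eq:identity}).

\begin{lemma}\label{lem:sum}
For every $d\geq0$,
\begin{align}
\sum_{j\geq1}\big(m(d+j)-j-L+1\big)^+\leq\tfrac12m(d)^2 .
\end{align}
\end{lemma}

\begin{Proof}
Let $y=1+m(d)$ and $\mu=a+m(d)\geq y$. Since $D\leq L$,
\begin{align}
m(d+j)-m(d)=\sqrt{\mu^2+2Dj}-\mu\leq\sqrt{y^2+2Lj}-y .
\end{align}
Thus, the $j$th term is at most $(\sqrt{y^2+2Lj}-L-j)^+$. This is positive only if $j<y$, and for such $j$ the expression $\sqrt{y^2+2Lj}-L$ decreases in $L$. Hence, the $j$th term is at most $(\sqrt{y^2+2j}-1-j)^+$.

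The last quantity is positive exactly when $j^2<y^2-1$, say for $j=1,\ldots,n$. We may assume $n\geq1$. Put $x=\sqrt{y^2+n+1}>3/2$ and $h=x-n-1$. By concavity of the square root, the sum is at most
\begin{align}
nx-n-\tfrac12n(n+1)=\tfrac12(y^2+1)-\tfrac12(2x-1+h^2).
\end{align}
Since $2x-1\geq2$,
\begin{align}
(2x-1+h^2)^2\geq(2x-1)^2+4h^2\geq(2x-1)^2+4h-1=4y^2 .
\end{align}
Therefore, the sum is at most $\frac12(y^2+1)-y=\frac12m(d)^2$.
\end{Proof}

We now prove the lower bound. From an arbitrary policy with storage, we extract a sequence of marked arrivals that plays the role of the packets accepted by a switching policy.

\begin{theorem}\label{th:lower}
For all parameters of Section~II, $J^*_\infty\geq B-3(L-1)$. In particular, $J^*_\infty\geq B$ when $L=1$.
\end{theorem}

\begin{Proof}
Fix a policy in $\Pi_\infty$ with $J<\infty$.

\textit{Step 1: The marks.} We define a reference packet $r(t)$, starting from $r(0)=-1$. Call slot $t$ \emph{exploring} if the BS sends a packet fresher than $r(t)$. An exploring slot is a \emph{reset} if its transmission succeeds, or if it is the $L$th exploring slot since the previous reset (or since the start). At a reset $\tau$, we mark the latest arrival $s\leq\tau$ and put $r(\tau+1)=s$. In all other slots, $r(t+1)=r(t)$.

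By induction, $u(t)\leq r(t)<t$. An arrival is marked at most once, and only before the next arrival. Let $A(s)$ indicate that $s$ is marked, and let $k(t)=t-r(t)$. If $s$ is marked at $\tau$, then $r(\tau)=r(s)$, so $k(s)=r(\tau+1)-r(\tau)$. Since $T-r(T)\leq v(T)$, summing these increments gives $\av{Ak}=1$. Define $d(s)=s-u(\tau)$ if $s$ is marked at $\tau$, and $d(s)=v(s)$ otherwise. Then $1\leq k(s)\leq d(s)\leq v(s)$.

\textit{Step 2: The cost.} We claim that
\begin{align}\label{eq:step2}
\av{c}\geq\av{k}-1+D\av{Ad}-2(L-1).
\end{align}
In a slot that is not exploring, $c(t)\geq w(t)\geq t-r(t)=k(t+1)-1$.

Now consider the group of exploring slots $t_1<\cdots<t_n=\tau$ that follows one reset (or the start) and ends with the next reset. Let $s$ be the arrival marked at $\tau$. The packet sent at $t_i$ arrived after the previous reset, so all attempts on it so far belong to this group. Hence, $\delta(t_i)\geq\delta_i$. That packet is no fresher than $s$, so $t_i-s\leq w(t_i)\leq v(t_i)$. It follows that
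\begin{align}
c(t_i)\geq(1-\delta_i)(t_i-s)+\delta_iv(t_i)=t_i-s+\delta_i(s-u(t_i))\geq t_i-s+\delta_id(s).
\end{align}
The number $t_i-s$ equals $k(t_i+1)-1$ for $i=n$, and $k(t_i+1)-1-k(s)$ for $i<n$. Also, $\sum_{i\leq n}\delta_i\geq D-(L-n)$. Thus,
\begin{align}\label{eq:group}
\sum_{i=1}^nc(t_i)\geq\sum_{i=1}^n\big(k(t_i+1)-1\big)+Dd(s)-(L-1)k(s)-(L-n)\big(d(s)-k(s)\big).
\end{align}
If $n<L$, then slot $\tau$ delivers a packet fresher than $r(\tau)$, and so $d(s)-k(s)=r(\tau)-u(\tau)\leq u(\tau+1)-u(\tau)$. Both $r$ and $u$ increase by at most $T$ in $T$ slots. Hence, over the resets before $T$, the two subtracted terms in (\ref{eq:group}) total at most $2(L-1)T$. The group that is unfinished at time $T$ contributes a boundary term $O(v(T))$. This proves (\ref{eq:step2}).

\textit{Step 3: The unmarked arrivals.} By $d\leq v$ and (\ref{eq:basta}),
\begin{align}
a\av{H(m(d)-k)}\leq\av{(m(v)-k)^+}\leq L-1+\av{(m(v)-k-L+1)^+}.
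\end{align}
While $r(t)$ equals a marked arrival $s$, the counter $k(t)$ takes distinct positive integer values, and $v(t)\leq d(s)+k(t)$. The same holds before the first reset, with $0$ in place of $d(s)$. By Lemma~\ref{lem:sum}, the last average is therefore at most $\frac12\av{Am(d)^2}$. Combining this with (\ref{eq:step2}) and Lemma~\ref{lem:identity}, we get
\begin{align}\label{eq:step3}
\av{c}\geq a-1+a\av{b\,m(d)}-3(L-1).
\end{align}

\textit{Step 4: The distribution of $d$.} A BS with storage can make $d(s)$ smaller than $v(s)$ by first delivering an older packet. We show that $d(s)$ still dominates $G$ as $s\to\infty$.

Condition on an arrival in slot $s$. Let $s'$ be the next arrival, and fix $1\leq n\leq s$. If $d(s)\leq n$, then some packet in $[s-n,s-1]$ is delivered no later than slot $s'-2$. Thus, there is a good slot in the window that runs from the first arrival in $[s-n,s-1]$ to slot $s'-2$. Let $W$ be the number of slots in this window, with $W=0$ if there is no such arrival. Since $\E[s'-s]=a$,
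\begin{align}
\E[W]=\sum_{i=0}^{n-1}p(1-p)^i(n-i+a-1)=n .
\end{align}
The window depends only on the arrivals, so it is independent of the good slots. By Jensen's inequality,
\begin{align}
\PP(d(s)>n\mid b(s)=1)\geq\E[(1-q)^W]\geq(1-q)^n=\PP(G>n).
\end{align}
Hence, $a\E[b(s)m(d(s))]\geq\E[m(\min\{G,s+1\})]$. Averaging over $s$ and using (\ref{eq:GZ}) gives $a\av{b\,m(d)}\geq\bar m$. The theorem now follows from (\ref{eq:step3}) and Lemma~\ref{lem:drift}.
\end{Proof}

In the rest of the paper, we consider policies in $\Pi$. We let $A(t)$ indicate that an arrival is accepted in slot $t$, so that $H=b-A$ indicates a discarded arrival. We let $k(t)$ be the age of the last packet accepted before slot $t$, counting the initial packet $-1$ as accepted. Thus, $k(t)$ is the age of the old packet when the BS is busy, and $k(t)=v(t)$ when it is empty. We have $w(t)=k(t+1)-1$ and, if $J<\infty$, $\av{Ak}=1$.

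A packet accepted when the age at the user is $d$ has $v-w=d$ throughout its service, and its delivery increases $u$ by exactly $d$. The terms $\delta(v-w)$ over its service sum to at most $Dd$. Lemma~\ref{lem:identity}, applied with $d=v$, therefore gives
\begin{align}\label{eq:switch}
\av{c}\leq\av{k}-1+D\av{Av}=a-1+\av{m(v)}+\tfrac12\av{A\,m(v)^2}-a\av{H(m(v)-k)},
\end{align}
with equality when $L=1$. The next lemma bounds the last two terms for the square-root policy.

\begin{lemma}\label{lem:policy}
The square-root policy has $J^{\rm sq}<\infty$ and $\av{c}\leq a-1+\av{m(v)}+L+\frac14$.
\end{lemma}

\begin{Proof}
Choose $V\geq L+1$ with $m(V)>L$. Consider $2L+2$ consecutive good slots, each with an arrival, and suppose that $v>V$ from the beginning of this stretch to its end. Then no packet is preempted before its attempt $L+1$. Some packet is accepted in the first $L+2$ slots, and it is delivered within $L+1$ attempts. This makes $v\leq L+1$, a contradiction. Thus, $v\leq V$ at some time in every such stretch. It follows that $v(t)$ has geometric tails uniformly in $t$, and $J^{\rm sq}<\infty$.

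Let $I(t)$ indicate that the BS enters slot $t$ busy with $k(t)<m(v(t))$. Then $H=bI$. By (\ref{eq:basta}), we have $a\av{A}+\av{I}=1$, and the last two terms of (\ref{eq:switch}) equal
\begin{align}
R=\tfrac12\av{A\,m(v)^2}-\av{I(m(v)-k)}.
\end{align}
We distribute $R$ among the accepted packets. A packet accepted at user age $d$ is charged $\frac12m(d)^2$, minus the terms $I(m(v)-k)$ of the slots in which it is the old packet. Every charge is at most $Dd$ by (\ref{eq:m}). Since a delivery increases $u$ by $d$, the delivered packets contribute at most $D$ to $R$. The packet in service at time $T$ contributes a boundary term.

Now consider a packet that is preempted. The function $z(x)=m(d+x)-x$ is concave, with $z(0)=m(d)>0$, and it has a unique positive root $\xi\geq m(d)$. The packet has $I=1$ exactly at the ages $j=1,\ldots,n$, where $n=\lceil\xi\rceil-1$. By concavity and $n<\xi\leq n+1$,
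\begin{align}
\sum_{j=1}^nz(j)\geq m(d)\sum_{j=1}^n\Big(1-\frac j\xi\Big)\geq m(d)\,\frac{\xi-1}{2}.
\end{align}
Moreover, $\xi-m(d)=m(d+\xi)-m(d)\geq\xi m'(d+\xi)=D\xi/(a+\xi)$. With $D_1=\min\{D,1\}$, the charge is thus at most
\begin{align}
\frac{m(d)}2\big(1-\xi+m(d)\big)\leq\frac\xi2\Big(1-\frac{D_1\xi}{a+\xi}\Big)=\frac{1-D_1}{2}\,\xi+\frac{D_1}{2}\,\frac{a\xi}{a+\xi}\leq\Big(\frac12-\frac{D_1}4\Big)(a+n).
\end{align}
The last step uses $\xi\leq a+n$ and $a\xi/(a+\xi)\leq(a+\xi)/4\leq(a+n)/2$. The weights $a+n$ accumulate at rate at most $a\av{A}+\av{I}=1$. Hence, $R\leq D+\frac12-\frac{D_1}4\leq L+\frac14$.
\end{Proof}

It remains to control $\av{m(v)}$, which itself depends on the cost through Lemma~\ref{lem:drift}. We use the Mills ratio $M(\alpha)=\int_0^\infty e^{-\alpha x-x^2/2}dx$. It satisfies $M'=\alpha M-1$, $M(0)=\sqrt{\pi/2}$ and $\bar m=\eta M(a/\eta)$. By \cite[7.1.13]{as}, $M(\alpha)\leq2/(\alpha+\sqrt{\alpha^2+8/\pi})$ for $\alpha\geq0$. Equivalently,
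\begin{align}\label{eq:mills}
M(\alpha)\Big(\alpha+\frac2\pi M(\alpha)\Big)\leq1 .
\end{align}

\begin{lemma}\label{lem:mills}
For every $\theta\geq0$, there is a $\Delta\geq0$ such that $\E[m(G+\theta)]\leq\bar m+\Delta$ and
\begin{align}\label{eq:Delta}
\Delta^2+2\Delta\Big(a+\frac2\pi\bar m\Big)\leq2D\Big(\theta+\frac14\Big).
\end{align}
\end{lemma}

\begin{Proof}
Let $\phi(x)=\E[\sqrt{x^2+2\eta^2Z}]=x+\eta M(x/\eta)$, so that $\phi(a)=a+\bar m$. Put $a_1=\sqrt{a^2+2D(\theta+1/4)}$ and $\Delta=\phi(a_1)-\phi(a)$.

A sum $\Sigma_n$ of $n$ independent unit exponentials has $\E[\sqrt{\Sigma_n}]=\Gamma(n+\frac12)/\Gamma(n)\geq\sqrt{n-1/4}$. This classical bound holds because the squared ratio of its two sides tends to $1$, and is decreasing since $(n+\frac12)^2(n-\frac14)<n^2(n+\frac34)$. The function $y\mapsto\sqrt{a_1^2+2Dy^2}$ is convex and increasing for $y\geq0$. Thus, by Jensen's inequality,
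\begin{align}
\E\Big[\sqrt{a_1^2+2D\Sigma_n}\Big]\geq\sqrt{a_1^2+2D(n-1/4)}=a+m(n+\theta).
\end{align}
Averaging over $n=G$ gives $\phi(a_1)\geq a+\E[m(G+\theta)]$, which is the first claim.

Next, $\phi'(x)=\alpha M(\alpha)$ with $\alpha=x/\eta$. By (\ref{eq:mills}), we have $0\leq\phi'\leq1$ and
\begin{align}
\phi'(x)\Big[\Big(1-\frac2\pi\Big)x+\frac2\pi\phi(x)\Big]\leq x .
\end{align}
For $x\geq a$, let $y(x)=\phi(x)-\phi(a)\leq x-a$. The expression in square brackets is at least $a+\frac2\pi\bar m+y(x)$. Integrating $y'(x)\,(a+\frac2\pi\bar m+y(x))\leq x$ from $a$ to $a_1$ gives (\ref{eq:Delta}).
\end{Proof}

We can now match the lower bound.

\begin{theorem}\label{th:upper}
For all parameters of Section~II, $J^{\rm sq}\leq B+4L-1$. In particular, when $L=1$,
\begin{align}\label{eq:main}
B\leq J^*_\infty\leq J^*\leq J^{\rm sq}\leq B+3 .
\end{align}
\end{theorem}

\begin{Proof}
Take $\theta=\av{c}$ in Lemma~\ref{lem:mills}. Lemmas~\ref{lem:drift} and~\ref{lem:policy} give
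\begin{align}\label{eq:theta}
\theta\leq a-1+\bar m+\Delta+L+\tfrac14 .
\end{align}
Since $J^{\rm sq}=1/q+\theta$, it suffices to show that $\Delta\leq3L-\frac54$. By (\ref{eq:Delta}), (\ref{eq:theta}) and $D\leq L$,
\begin{align}
\Delta^2+2a(\Delta-L)+2\bar m\Big(\frac2\pi\Delta-L\Big)\leq2L\Delta+2L^2-L .
\end{align}
Suppose that $\Delta>3L-\frac54$. Then $\Delta>\pi L/2$, so we may drop the term with $\bar m$ and replace $a$ by $1$. This gives $\Delta(\Delta-2L+2)\leq2L^2+L$. However, the left side exceeds $(3L-\frac54)(L+\frac34)=3L^2+L-\frac{15}{16}$, which is larger than $2L^2+L$. This is a contradiction.
\end{Proof}

No positive constant can be added to the lower bound in (\ref{eq:main}). Indeed, for $L=1$ and $q_1>0$, (\ref{eq:switch}) shows that accepting every arrival gives $J=(a+1/q-1)/(1-pD)$, and this differs from $B$ by $o(1)$ as $q_1\to q_2$.

For general $L$, an error of order $L$ occurs on both sides of $B$. Take $p=1$. If $q=1$ and $q_1=\cdots=q_L=0$, then $J^*_\infty\geq L+1$, while $B\leq1+\sqrt{\pi L/2}$. If instead $q=4\epsilon/L$ and $q_1=\cdots=q_L=(1-\epsilon)q$ with $\epsilon$ small, then $\eta=L/2$. In this case, $J^*\leq1/q_1=1/q+L/(4-4\epsilon)$, while $B\geq1/q-1+\sqrt{\pi/8}\,L$.

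Next, we show that a bounded gap is impossible for preemption rules that ignore the age at the user. The following class is the slotted version of the one in \cite{akar}. It contains all fixed preemption thresholds, as well as always and never preempting.

\begin{theorem}\label{th:blind}
Let $L=1$. Suppose that a policy in $\Pi$ preempts, independently at each arrival, with a probability that depends only on the age of the old packet. Then
\begin{align}
J\geq\frac1q-1+\sqrt{a^2+2\eta^2},\qquad\text{and hence}\qquad J-J^*\geq\Big(\sqrt2-\sqrt{\frac\pi2}\Big)\eta-a-3 .
\end{align}
\end{theorem}

\begin{Proof}
Assume that $J<\infty$. Each accepted packet is delivered with a probability $\rho$ that does not depend on the past. Since $u$ increases at rate $1$, we have $\rho\av{Av}=1$. Since deliveries occur at rate at most $q$, we have $\rho\av{A}\leq q$. Thus, $\av{Av}\geq\av{A}/q$.

Let $m_0=m(1/q)$. By (\ref{eq:basta}) and $\sum_{j\geq1}(m_0-j)^+\leq m_0^2/2$,
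\begin{align}
a\av{H(m_0-k)}\leq\av{(m_0-k)^+}\leq\tfrac12m_0^2\av{A}.
\end{align}
Lemma~\ref{lem:identity} with the constant $d=1/q$ now gives $\av{c}\geq\av{k}-1+D\av{A}/q\geq a-1+m_0$, which is the first claim. The second follows from Theorem~\ref{th:upper} and $\bar m\leq\eta\sqrt{\pi/2}$.
\end{Proof}

Finally, we show that for small $q$ the gap in (\ref{eq:main}) comes from the formula $B$, and that the square-root policy is optimal in $\Pi$ up to $o(1)$. The reason is that a policy within a bounded distance of $B$ must keep its packets for nearly the same time as the square-root policy.

\begin{theorem}\label{th:sharp}
Let $L=1$. Fix $p$ and $D=1-q_1/q_2$, and let $q=q_2\to0$. Then both $J^*-B$ and $J^{\rm sq}-B$ converge to
\begin{align}
\kappa=\frac12+\Big(\frac{11}6-\frac\pi4\Big)D .
\end{align}
Consequently, $J^{\rm sq}-J^*\to0$, both ages have the expansion (\ref{eq:expansion}), and the bound $J^*\leq B+3$ cannot hold for all parameters with $3$ replaced by a constant below $\frac73-\frac\pi4\approx1.548$.
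\end{theorem}

\begin{Proof}
For each $q$, take any policy in $\Pi$ with $J\leq B+3$. We show that $\liminf(J-B)\geq\kappa$, and that $J-B\to\kappa$ for the square-root policy. Applying the first statement to policies with $J\leq\min\{J^*+q,J^{\rm sq}\}$ then proves the convergence of $J^*-B$. The expansion (\ref{eq:expansion}) follows from $\bar m=\eta M(a/\eta)=\eta\sqrt{\pi/2}-a+o(1)$, and the last claim follows by taking $D$ close to $1$.

\textit{Step 1: An exact decomposition.} Define
\begin{align}
f(y)=\E[m(G+y)]-\E[m(G)],\qquad \Lambda(x,y)=\sum_{i\geq1}\big(m(x+i)-y-i\big)^+,\qquad e(x)=\tfrac12m(x)^2-\Lambda(x,0).
\end{align}
By concavity, $0\leq f\leq m$. By Lemma~\ref{lem:sum} and $m(x+i)\geq m(x)$, we have $0\leq e\leq m/2$. Since $m'\leq1$, we have $m(x)\leq x$, and $\Lambda(x,y)=0$ whenever $y\geq m(x)$. In particular, $(m(v)-k)^+$ and $\Lambda(v,k)$ vanish when the BS is empty.

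If a packet accepted at user age $d$ stayed in service forever, its terms $(m(v)-k)^+$ would sum to $\Lambda(d,0)$. A delivery removes the tail $\Lambda(v,w)$ of this sum, and a preemption removes the tail $\Lambda(v,k)$. Thus,
\begin{align}
\av{(m(v)-k)^+}=\av{A\Lambda(v,0)}-\av{q(1-\delta)\Lambda(v,w)}-\av{A\Lambda(v,k)} .
\end{align}
By (\ref{eq:basta}), $a\av{H(m(v)-k)}=\av{(m(v)-k)^+}-S$, where
\begin{align}
S=a\av{A(m(v)-k)^++H(k-m(v))^+}.
\end{align}
By (\ref{eq:drift}), $\av{m(v)}=\E[m(G)]+\av{f(w)}+D\av{Af(v)}$. Substituting these three equalities into (\ref{eq:switch}), we obtain
\begin{align}\label{eq:decomp}
J-B={}&\av{f(w)}+\av{A(Df(v)+e(v))}+\av{q(1-\delta)\Lambda(v,w)}\nonumber\\
&+\av{A\Lambda(v,k)}+S+\big(\E[m(G)]-\bar m\big).
\end{align}
All six terms are non-negative, so each is at most $3$. The sixth tends to $0$ by Lemma~\ref{lem:mills} with $\theta=0$, since $\bar m\to\infty$. The fourth and fifth are zero for the square-root policy. It remains to find the limits of the first three.

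\textit{Step 2: A typical slot.} For each $q$, choose a horizon $T\geq q^{-2}$ from our sequence, so large that the averages in use and $\E[v(T)]/T$ are within $q$ of their limits. Evaluate all processes at a slot $t$ drawn uniformly from $\{0,\ldots,T-1\}$. Averages then become expectations, up to $o(1)$.

Split the horizon into blocks, each starting at an acceptance. With probability tending to $1$, the slot $t$ lies neither before the first block nor in the last one. Let $X$ be the length of its block, and let $d$ be the age at the user at the start of that block. Given the trajectory and the block, $w$ is uniform on $\{0,\ldots,X-1\}$. The average of a quantity that is counted once per block is the expectation of that quantity divided by $X$. We claim that
\begin{align}\label{eq:law}
\frac dv\to1\ \text{ and }\ \frac{X}{m(d)}\to1\ \text{ in probability},\qquad \Big(qv,\frac{w}{m(v)}\Big)\Rightarrow(Z,Y),
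\end{align}
where $Y$ is uniform on $[0,1]$ and independent of $Z$.

First, $v$ is at least the time since the last good slot (counting slot $-1$ as good). That time, multiplied by $q$, converges in law to $Z$, and its mean tends to $1$. Since $\E[qv]=qJ+o(1)\to1$, we get $qv\Rightarrow Z$, and $qv$ is uniformly integrable. In particular, $m(v)/\eta\Rightarrow\sqrt{2Z}$.

Second, by (\ref{eq:basta}) and $\av{Ak}=1$,
\begin{align}\label{eq:over}
\av{(k-m(v))^+}\leq a+S\leq a+3 .
\end{align}
Since $w\leq k$, we get $\PP(w>(1+\epsilon)m(v))\to0$ for every $\epsilon>0$. Thus, $w/\eta$ is tight, and so is $X/\eta$ because $w$ is uniform in its block. Deliveries occur at rate at most $q$. Hence, for fixed $K$, the probability that the block of $t$ contains a delivery and has $X\leq K\eta$ is at most $qK\eta\to0$. With probability tending to $1$, the block therefore ends in a preemption and $v=d+w$. As $\eta=o(1/q)$, this gives $d/v\to1$ in probability. It follows that $\PP(w>(1+\epsilon)m(d))\to0$ for every $\epsilon>0$, and by uniformity again, $\PP(X>(1+2\epsilon)m(d))\to0$.

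Third, suppose that the block ends in a preemption with $X\leq(1-\epsilon)m(d)$. Its contribution to the fourth term of (\ref{eq:decomp}), divided by $X$, is
\begin{align}
\frac{\Lambda(d+X,X)}{X}\geq\frac1{m(d)}\sum_{i\geq1}(\epsilon m(d)-i)^+\geq\frac{\epsilon^2m(d)-\epsilon}{2}.
\end{align}
The right side tends to infinity in probability, while the fourth term is at most $3$. Thus, this event has vanishing probability. This proves $X/m(d)\to1$, and the uniformity of $w$ gives the rest of (\ref{eq:law}).

\textit{Step 3: The three limits.} By concavity, $y\,\E[m'(G+y)]\leq f(y)\leq y\,\E[m'(G)]$. Since $m'$ is convex,
\begin{align}
\eta\,\E[m'(G)]\leq\eta\,\E[m'(Z/q)]\leq D\,\E[(2Z)^{-1/2}]=D\sqrt{\pi/2}.
\end{align}
For $y=O(\eta)$, Fatou's lemma gives the matching lower limit for $\eta\,\E[m'(G+y)]$. Hence, by (\ref{eq:law}),
\begin{align}\label{eq:lim1}
f(w)\Rightarrow D\sqrt{\pi Z}\,Y,\qquad\text{a limit with mean }\ \frac{\pi D}4 .
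\end{align}

As $x\to\infty$, we have $m(x+i)=m(x)+Di/m(x)+O(1/m(x))$ uniformly for $i\leq2m(x)$, and larger $i$ do not contribute to $\Lambda$. Summing over $i$ gives, uniformly in $y\geq0$,
\begin{align}\label{eq:Lambda}
e(x)=\frac{1-D}2\,m(x)+O(1),\qquad \Lambda(x,y)=\tfrac12\big((m(x)-y)^+\big)^2+O(m(x)).
\end{align}
Let $Z'$ be an independent copy of $Z$. If $qx\to z>0$, then $f(x)/m(x)\to F(z)=\E[\sqrt{z+Z'}-\sqrt{Z'}]/\sqrt z$. Since $Z/(Z+Z')$ is uniform on $[0,1]$, we have $\E[F(Z)]=2-\Gamma(\frac32)\Gamma(\frac12)=2-\frac\pi2$. Thus,
\begin{align}\label{eq:lim2}
\frac{Df(d)+e(d)}X\Rightarrow DF(Z)+\frac{1-D}2,\qquad\text{a limit with mean }\ D\Big(2-\frac\pi2\Big)+\frac{1-D}2 .
\end{align}
Finally, $\delta=0$ unless $w=0$. By (\ref{eq:law}) and (\ref{eq:Lambda}),
\begin{align}\label{eq:lim3}
q(1-\delta)\Lambda(v,w)\Rightarrow DZ(1-Y)^2,\qquad\text{a limit with mean }\ \frac D3 .
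\end{align}
The three means sum to $\kappa$. By Fatou's lemma and (\ref{eq:decomp}), $\liminf(J-B)\geq\kappa$.

For the square-root policy, the variables in (\ref{eq:lim1}), (\ref{eq:lim2}) and (\ref{eq:lim3}) are also uniformly integrable. The first is at most a constant times $w/\eta\leq\sqrt{2qv}+(k-m(v))^+/\eta$, and we use (\ref{eq:over}). The third is at most $Dqv$, by Lemma~\ref{lem:sum} and (\ref{eq:m}). The second is at most $\frac32m(d)/X$. This policy accepts only when $m(v)\leq k$, so $\av{A\,m(v)}\leq\av{Ak}=1$, that is, $\E[m(d)/X]\leq1+o(1)$. Since $m(d)/X$ is non-negative and tends to $1$ in probability, it tends to $1$ in $L^1$. The three expectations therefore converge, and $J^{\rm sq}-B\to\kappa$.
\end{Proof}

\end{document}
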